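# Approximate Degree Governs (t, n)-Incidence Counting under Person-Level Multi-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ parties hold indicator vectors over the same $m$ persons. Flipping each bit with privacy parameter $\epsilon$, as in the incidence counting scheme of Alaggan, Cunche and Minier [1], protects a person only at level $n\epsilon$. We study what can be counted when the $n$ bits of a person are protected together at level $\epsilon\le1$. Messages are public, privacy is information-theoretic, and any number of rounds is allowed.

For every $[0,1]$-valued counting query, we bound the optimal error from both sides by one weighted polynomial approximation problem. If an interactive protocol with budget $\epsilon$ has additive error $E$, then a non-interactive bit flipping algorithm with budget $3\epsilon$ has error $O(n/\epsilon)(E+\sqrt m)$. For symmetric queries, fixed $\epsilon$ and $n=m^{o(1)}$, the optimal error divided by $m$ lies, up to $o(1)$, between the errors of the best polynomials of degrees $(1\pm o(1))\ln m/(2\ln\ln m)$.

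For large $n$ and $2^{1-n}\le\alpha\le1/6$, the number of persons necessary and sufficient to estimate the $(t,n)$-incidence count within $\alpha m$ is
$$(n/\epsilon)^{\Theta\left(\sqrt{n\,(\min(t,n-t)+\ln(1/\alpha))}\right)}.$$
The main tool is a direct-sum inequality for interactive $n$-party protocols, proved with a matrix potential.

## 1 Introduction

Let $x$ be an $n\times m$ matrix with entries in $\{\pm1\}$. Party $i$ holds the row $x_i$, and $x_{ij}=1$ records that it has observed person $j$. The column $x^j$ is everything known about that person. A *counting query* is a function $f:\{\pm1\}^n\to[0,1]$, and its answer is $\sum_jf(x^j)$.

When $f=f_t$ is the indicator that exactly $t$ coordinates equal $1$, the answer is the $(t,n)$-incidence count $\Phi_t$. Thus $\Phi_n$ is the size of the intersection of the parties' sets, and $m-\Phi_0$ is the size of their union.

Alaggan, Cunche and Minier [1] estimate these counts after every bit has been flipped with probability $(1-\eta)/2$. Their upper bound grows like $\sqrt m\,\eta^{-n}$, whereas their lower bound, about $\sqrt m/\log m$, does not grow with $n$. Their privacy guarantee concerns one bit. In their applications, such as mobility analytics and call records, the sensitive object is the whole trace of a person, which is a column.

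We ask which queries can be answered when columns are protected, and whether some other protocol avoids the exponential cost of bit flipping.

### 1.1 Summary of Our Results

A protocol has *error* $\alpha$ for $f$ if, on every input, its output is within $\alpha m$ of the answer with probability at least $3/4$. Let $\mathrm{err}_\epsilon(f,m)$ be the infimum of $\alpha$ over all $\epsilon$-private protocols (Definition 2.1). Unless stated otherwise, $0<\epsilon\le1$.

For a multilinear polynomial $p(z)=\sum_Sp_Sz_S$, in which $z_S=\prod_{i\in S}z_i$, define
$$w_\epsilon(k)=\Big(\frac{2k}{\epsilon}\Big)^k,\qquad \|p\|_\epsilon=\sum_{S\ne\emptyset}|p_S|\,w_\epsilon(|S|),\qquad \Lambda_\epsilon(f,\lambda)=\min_p\big\{\|f-p\|_\infty+\lambda\|p\|_\epsilon\big\}.$$
The sup norm is taken over $\{\pm1\}^n$.

**Upper Bound.** Theorem 4.1 gives a non-interactive algorithm, using public coins, which shows that
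$$\mathrm{err}_\epsilon(f,m)\le\Lambda_\epsilon(f,5/\sqrt m).$$

**Lower Bound.** Our main result, Theorem 5.6, covers all interactive protocols. For every counting query and every $\gamma\in(0,1)$,
$$\mathrm{err}_\epsilon(f,m)\ge(1-\gamma)\Lambda_{3\epsilon}(f,\lambda)-\frac2{\sqrt m},\qquad \lambda=\frac1{6000}\max\Big\{\frac1m,\ \frac{\epsilon\sqrt\gamma}{n\sqrt m}\Big\}.$$

**(t, n)-Incidence Estimation.** Theorem 6.1 identifies the critical degree $\ln m/(2\ln\ln m)$ for symmetric queries, when $\epsilon$ is fixed and $n=m^{o(1)}$. Theorem 6.2 gives the sample complexity stated in the abstract. For fixed $\epsilon$ and large $m$, the largest number of sets whose union can be counted within $m/6$ is $\Theta((\ln m/\ln\ln m)^2)$.

For the whole incidence vector, Theorem 6.3 shows that no protocol improves much on flipping every bit with budget $\epsilon/n$. By comparison, if each person holds her own column, randomized response answers any counting query within $O(\sqrt m/\epsilon)$.

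Section 2 fixes the model and Section 3 reviews earlier work. Sections 4 and 5 prove the upper and lower bounds, Section 6 evaluates them on incidence counts, and Section 7 concludes. Appendix A treats approximate privacy.

## 2 Background

### 2.1 Differential Privacy

A protocol has a finite number of rounds. In each round, a party determined by the earlier transcript broadcasts a discrete message. The message depends on that transcript, on the party's row and on its private coins. Public coins are part of the transcript $\Pi$, and the output is computed from $\Pi$. There are no secret channels, shared secrets or computational assumptions.

**Definition 2.1 (Person-level privacy).** A protocol is *$(\epsilon,\delta)$-private* if
$$\Pr[\Pi\in\mathcal E\mid x]\le e^\epsilon\Pr[\Pi\in\mathcal E\mid x']+\delta$$
for every event $\mathcal E$ and all $x,x'$ that differ in only one column. It is *$\epsilon$-private* if $\delta=0$.

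Grouping the messages by sender gives, for every partial or complete transcript $\tau$,
$$\Pr[\tau\mid x]=\prod_iq_i(\tau,x_i).\tag{1}$$
Rows that are independent at the start therefore remain independent given $\tau$.

### 2.2 Polynomial Approximation

Let $E_d(f)$ be the least value of $\|f-p\|_\infty$ over polynomials of degree at most $d$. The *approximate degree* $\deg_\alpha(f)$ is the least $d$ with $E_d(f)\le\alpha$. The theorems of Paturi [14] and de Wolf [17] give, for $2^{-n}\le\alpha\le1/3$,
$$\deg_\alpha(f_t)=\Theta\Big(\sqrt{n\,(\min(t,n-t)+\ln(1/\alpha))}\Big).\tag{2}$$

For $\Delta:\{\pm1\}^n\to\mathbb R$ we write $\langle\Delta,f\rangle=\sum_y\Delta(y)f(y)$, $\|\Delta\|_1=\sum_y|\Delta(y)|$ and $\hat\Delta(S)=\sum_y\Delta(y)y_S$.

## 3 Related Work

McGregor et al. [13] proved lower bounds of order about $\sqrt m$ for two-party inner product, and [1] carried them over to incidence counts. Kairouz, Oh and Viswanath [12] used (1) to show that randomized response is optimal among interactive protocols when each party holds a single bit. With long rows, a party can also release statistics that mix many persons. Controlling such messages is the main difficulty here.

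Estimation from a prescribed flipping channel is known as noisy population recovery [8, 15]. Our use of duality to match an estimator with a two-point lower bound follows [15]. Amorino and Gloter [2] study records whose components are randomized separately, and Auddy, Cai and Chakraborty [4] study interaction in vertically partitioned linear regression. Our lower bounds allow arbitrary joint processing of each row and a growing number of parties.

Polynomial approximation was used for private query release in [16], sampling of Fourier coefficients for local privacy in [7], and moment matching for distributed privacy lower bounds in [6]. Our algorithm combines the first two ideas. The duality between approximate degree and bounded indistinguishability is developed in [5], and a version with coefficient weights appears in [11].

The closest predecessors of our direct-sum inequality are the two-party bounds on estimating correlations by Hadar et al. [10] and on Fourier growth by Girish et al. [9]. From [9] we take the idea of following posterior means while controlling posterior covariances. Our potential is built from the parallel sum of matrices of Anderson and Duffin [3].

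## 4 Upper Bounds

### 4.1 The Estimation Algorithm

**Intuition.** A monomial of degree $k$ involves only $k$ parties. If only those parties speak about a person, each can spend $\epsilon/k$. The product of their flipped bits then carries a signal of size about $1/w_\epsilon(k)$. We assign one monomial to each person.

**Algorithm 1.** The input is a polynomial $p$. If $p$ is constant, output $mp_\emptyset$. Otherwise:

1. For each $j$, publicly and independently draw $S_j\neq\emptyset$, giving the set $S$ probability $Q(S)=|p_S|w_\epsilon(|S|)/\|p\|_\epsilon$.
2. Each party $i\in S_j$ publishes $y_{ij}$, which is $x_{ij}$ flipped with probability $(1-\eta_j)/2$. Here $\eta_j=\tanh(\epsilon/(2|S_j|))$.
3. Output
$$mp_\emptyset+\sum_j\frac{p_{S_j}}{Q(S_j)}\prod_{i\in S_j}\frac{y_{ij}}{\eta_j}.$$

**Parameter Selection.** We take $p$ to attain $\Lambda_\epsilon(f,5/\sqrt m)$. This is a linear program, of size exponential in $n$ in general, and it does not involve the data.

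### 4.2 Upper Bounding the Additive Error

**Theorem 4.1.** *For $0<\epsilon\le3$, Algorithm 1 is $\epsilon$-private and has error $\Lambda_\epsilon(f,5/\sqrt m)$.*

*Proof.* Changing column $j$ affects at most $|S_j|$ published bits. Each has likelihood ratio at most $e^{\epsilon/|S_j|}$, which proves privacy.

The output has expectation $\sum_jp(x^j)$. Since $u/\tanh u\le e^{u^2/3}$, each of the $m$ independent terms has absolute value at most $e^{\epsilon^2/12}\|p\|_\epsilon\le2.5\|p\|_\epsilon$. By Chebyshev's inequality, the output is within $5\sqrt m\|p\|_\epsilon$ of its expectation with probability at least $3/4$. □

**Corollary 4.2.** *For $d\ge1$,*
$$\mathrm{err}_\epsilon(f,m)\le E_d(f)+5(2d\sqrt n/\epsilon)^d/\sqrt m.$$
*If $f$ is invariant under permutations of its coordinates, then*
$$\mathrm{err}_\epsilon(f,m)\le E_d(f)+5(8d/\epsilon)^d/\sqrt m.$$

*Proof.* Let $p$ attain $E_d(f)\le1/2$, so that $\|p-1/2\|_\infty\le1$. There are at most $n^d$ nonempty sets of size at most $d$. Parseval's identity and Cauchy–Schwarz give $\sum_{S\ne\emptyset}|p_S|\le n^{d/2}$. The first bound follows because $w_\epsilon$ is increasing.

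If $f$ is symmetric, averaging makes $p$ symmetric. Then $\sum_{S\ne\emptyset}|p_S|$ is the sum of the absolute values of the nonconstant coefficients of $g(z)=p(z,\dots,z)-1/2$. Multilinearity gives $|g|\le1$ on $[-1,1]$. Bernstein's growth inequality then gives $|g|\le(1+\sqrt2)^d$ on the unit circle. The sum is therefore at most $\sqrt d(1+\sqrt2)^d\le4^d$. □

## 5 Lower Bounds

We first show that every transcript divides each person's budget among the parties. The division may depend on the transcript.

**Lemma 5.1 (Division of the budget).** *Let $\tau$ be a possible transcript of an $\epsilon$-private protocol, and let $x_i^{\oplus j}$ be $x_i$ with entry $j$ negated. Define*
$$\epsilon_{ij}(\tau)=\max_{x_i}\ln\frac{q_i(\tau,x_i)}{q_i(\tau,x_i^{\oplus j})}\ge0.$$
*Then $\sum_i\epsilon_{ij}(\tau)\le\epsilon$ for every $j$.*

*Proof.* By privacy, $\tau$ has positive probability on every input, so the ratios are defined. Choose each row to attain its maximum, negate column $j$, and apply (1). □

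The next lemma concerns one row. It constructs a matrix that dominates the outer square of the posterior mean and has a small diagonal when each entry is hard to predict from the others.

Let $\xi\in\mathbb R^m$ have law $\nu$ on a fixed finite set of vectors with nonzero entries. Put
$$a=\mathbb E\xi,\qquad M=\mathbb E\xi\xi^T,\qquad\Sigma=M-aa^T,\qquad V=\mathrm{diag}(M),$$
$$R=4V(\Sigma+V)^{-1}V,\qquad K=M-3V+R,\qquad D_j=\mathbb E\big[\mathbb E[\xi_j\mid\xi_{-j}]^2\big].$$

**Lemma 5.2.** *The following hold, with $\preceq$ the positive semidefinite order.*

1. *$0\preceq R\preceq4V$, and $v^TRv$ is convex in $\nu$ for every vector $v$.*
2. *$K\succeq aa^T$. If the entries of $\xi$ are independent and centered, then $K=0$.*
3. *$K_{jj}\le D_j\big/\big(1-D_j/(2V_{jj})\big)$.*

*Proof.* Let $B=\Sigma+V$. The bounds on $R$ follow from $B\succeq V\succ0$. Moreover,
$$\tfrac14v^TRv=\max_{u\in\mathbb R^m,\,c\in\mathbb R}\big\{2u^TVv-u^TVu-\mathbb E(u^T\xi-c)^2\big\}.$$
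Each expression in braces is affine in $\nu$, so the maximum is convex.

Expansion gives $K-aa^T=(B-2V)B^{-1}(B-2V)\succeq0$. For independent centered entries, $a=0$ and $B=2V$.

For the last claim,
$$\frac1{(B^{-1})_{jj}}=\min_{u_j=1}u^TBu\ge V_{jj}+\mathbb E\,\mathrm{Var}(\xi_j\mid\xi_{-j})=2V_{jj}-D_j.$$
Hence $K_{jj}\le-2V_{jj}+4V_{jj}^2/(2V_{jj}-D_j)$, which is the stated bound. □

Now let the input entries $X_{ij}$ be independent with means $b_{ij}\in(-1,1)$. The variables $\xi_{ij}=X_{ij}/(1+b_{ij}X_{ij})$ are centered.

Let $a_i,V_i,R_i,K_i$ be the objects above for the law of row $\xi_i$ given $\Pi$. Given $\Pi$, let $U_{ij}$ be independent variables with mean $(a_i)_j$ and second moment $(K_i)_{jj}$. They exist by Lemma 5.2(2). Superscripts denote columns.

**Theorem 5.3 (Direct sum).** *Let $s_1,\dots,s_m$ be multilinear polynomials in $n$ variables with $s_j(0)=0$, and let $Z=\sum_js_j(\xi^j)$. Every protocol, private or not, satisfies*
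$$\mathbb E\big[\mathbb E[Z\mid\Pi]^2\big]\le4\sum_{i=1}^n\sum_{j=1}^m\mathbb E\big[(V_i)_{jj}\,(\partial_is_j(U^j))^2\big].$$

*Proof.* Index $\mathbb R^{m+1}$ by $0,\dots,m$, and write $Z=\langle T,\bigotimes_i(1,\xi_i)\rangle$. The tensor $T$ holds the coefficient of $z_S$ in $s_j$ at the index that equals $j$ on $S$ and $0$ elsewhere.

At any partial transcript, use the current posterior $\nu_i$ of each row to form
$$\tilde K_i=\begin{pmatrix}1&a_i^T\\a_i&K_i\end{pmatrix},\qquad\tilde R_i=\begin{pmatrix}0&0\\0&R_i\end{pmatrix}.$$
Both are positive semidefinite. Let $P=\langle T,(\bigotimes_l\tilde K_l)T\rangle$, and let $P_i$ be the same expression with $\tilde K_i$ replaced by $\tilde R_i$.

The rows are conditionally independent, and $\tilde K_l\succeq(1,a_l)(1,a_l)^T$. Tensor products of positive semidefinite matrices preserve this order. Thus $\mathbb E[Z\mid\Pi]^2\le P$ at the end of the protocol.

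We claim that $F=P-\sum_iP_i$ is concave in each $\nu_l$ separately. The difference $P-P_l$ is affine in $\nu_l$, because $\tilde K_l-\tilde R_l$ is. For $i\ne l$, we have $P_i=\mathrm{tr}(W\tilde K_l)$ for a positive semidefinite $W$ that does not depend on $\nu_l$. This is convex by Lemma 5.2(1), which proves the claim.

When party $l$ speaks, only $\nu_l$ changes, and its new value averages to its old value. Jensen's inequality shows that $\mathbb EF$ cannot increase. Initially $a_l=0$ and $K_l=0$ for all $l$, so $P=T_{0\dots0}^2=0$ and $F\le0$. At the end, therefore, $\mathbb EP\le\sum_i\mathbb EP_i$.

Finally, replace $R_i$ by its diagonal upper bound $4V_i$. The slice of $T$ whose $i$th index is $j\ge1$ is supported on $\{0,j\}^{n-1}$ and contains the coefficients of $\partial_is_j$. On the indices $\{0,j\}$, the matrix $\tilde K_l$ is the second moment matrix of $(1,U_{lj})$. Hence
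$$P_i\le4\sum_j(V_i)_{jj}\,\mathbb E[(\partial_is_j(U^j))^2\mid\Pi].\qquad\square$$

The right-hand side has no terms involving two different persons. This is what produces a factor $\sqrt m$ below, where changing one person at a time would give $m$.

**Lemma 5.4.** *Suppose that the columns are drawn independently, either all from $\pi_0$ or all from $\pi_1$. If the two laws of $\Pi$ have statistical distance at most $1/3$, then the protocol's error for $f$ satisfies*
$$\alpha\ge\tfrac12|\langle\pi_1-\pi_0,f\rangle|-2/\sqrt m.$$

*Proof.* By Chebyshev's inequality, the empirical mean of $f$ is within $2/\sqrt m$ of its expectation with probability at least $15/16$. The output divided by $m$ is then within $\alpha+2/\sqrt m$ of that expectation with probability at least $11/16$. If the claim failed, the two intervals would be disjoint and the distance would be at least $3/8$. □

Let $H=\{h\in[0,\infty)^n:\sum_ih_i\le\epsilon/2\}$, and define
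$$N_0(\Delta)=\max_{h\in H}\sum_S|\hat\Delta(S)|h_S,\qquad N_1(\Delta)=\max_{h\in H,\ i}\ \sum_{S\not\ni i}\big(|\hat\Delta(S\cup\{i\})|+|\hat\Delta(S)|\big)h_S.$$

**Proposition 5.5.** *Let $\|\Delta\|_1\le1$, $\hat\Delta(\emptyset)=0$ and $\gamma\in(0,1)$. Suppose that*
$$\min\big\{3mN_0(\Delta),\ 9n\sqrt{m/\gamma}\,N_1(\Delta)\big\}\le1/3.$$
*Then $\mathrm{err}_\epsilon(f,m)\ge(1-\gamma)|\langle\Delta,f\rangle|-2/\sqrt m$.*

*Proof.* **Two populations.** Put $\rho=(1-\gamma)^{1/n}$, so that $1-\rho^2\ge\gamma/n$. Let $\mathcal N$ be the operator on measures that flips each coordinate independently with probability $(1-\rho)/2$. Its inverse preserves total mass and has $\ell_1$ operator norm $\rho^{-n}$.

Thus $2(1-\gamma)\mathcal N^{-1}\Delta$ has total mass zero and $\ell_1$ norm at most $2$. It is consequently a difference $\mu_1-\mu_0$ of probability distributions. For $u\in[0,1]$, set
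$$\pi_u=\mathcal N((1-u)\mu_0+u\mu_1)=\pi_0+2u(1-\gamma)\Delta.$$
Each $\pi_u$ is a mixture of product distributions $\omega_b$ with mean vectors $b\in\{\pm\rho\}^n$.

Fix an $\epsilon$-private protocol and an event $\mathcal E$. Let $G(u)=\Pr[\Pi\in\mathcal E]$ when the columns are independent with law $\pi_u$. Then
$$G'(u)=2(1-\gamma)\sum_j\sum_x\Pr[\Pi\in\mathcal E\mid x]\,\Delta(x^j)\prod_{k\ne j}\pi_u(x^k).$$
Expanding the mixtures shows that $G'(u)$ is an average, over $b^1,\dots,b^m$, of
$$2(1-\gamma)\,\mathbb E[\mathbf 1_{\Pi\in\mathcal E}Z],\qquad Z=\sum_j\frac{\Delta(X^j)}{\omega_{b^j}(X^j)},\qquad X^j\sim\omega_{b^j}\text{ independently}.$$
Since $\mathbb EZ=0$, each of these quantities has absolute value at most $\mathbb E|\mathbb E[Z\mid\Pi]|$. By Lemma 5.4, it suffices to bound the latter by $1/3$ for all fixed $b^1,\dots,b^m$.

**The polynomials.** For bits $X,y$, we have $(1+Xy)/(1+bX)=1+(y-b)\xi$, where $\xi=X/(1+bX)$. Hence $Z=\sum_js_j(\xi^j)$, with
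$$s_j(z)=\sum_y\Delta(y)\prod_l\big(1+(y_l-b_{lj})z_l\big)=\sum_S\hat\Delta(S)\,z_S\prod_{l\notin S}(1-b_{lj}z_l).\tag{3}$$
In particular, $s_j(0)=0$ and
$$\partial_is_j(z)=\sum_{S\not\ni i}\big(\hat\Delta(S\cup\{i\})-b_{ij}\hat\Delta(S)\big)z_S\prod_{l\notin S\cup\{i\}}(1-b_{lj}z_l).\tag{4}$$

**The use of privacy.** Fix $j$ and the transcript, and put $h_i=\epsilon_{ij}/2$. Lemma 5.1 gives $h\in H$. Given the rest of row $i$, the likelihood of $X_{ij}$ is proportional to $1+\theta X_{ij}$ for some $|\theta|\le\tanh h_i$. With $b=b_{ij}$, the conditional first and second moments of $\xi_{ij}$ are
$$\frac\theta{1+b\theta}\qquad\text{and}\qquad\frac{1-b\theta}{(1-b^2)(1+b\theta)}.$$
The first has absolute value at most $(e^{2h_i}-1)/2$. The second is at most $e^{2h_i}/(1-\rho^2)\le en/\gamma$. The square of the first divided by the second is $\theta^2(1-b^2)/(1-b^2\theta^2)\le h_i^2$.

Averaging over the rest of the row and applying Lemma 5.2(3) gives $(V_i)_{jj}\le en/\gamma$ and
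$$\sqrt{(K_i)_{jj}}\le r_i:=\frac{e^{2h_i}-1}{2\sqrt{1-h_i^2/2}}\le h_ie^{4h_i/3}\le2h_i.$$
Here we used $h_i\le1/2$, together with $\sinh h\le he^{h^2/6}$ and $(1-h^2/2)^{-1/2}\le e^{2h^2/7}$ on that range. For every $S$ it follows that
$$\prod_{l\in S}r_l\prod_{l\notin S}(1+r_l)\le h_S\,e^{2\sum_lh_l}\le e\,h_S.\tag{5}$$

**The two bounds.** Given $\Pi$ and all other columns, the entries of $\xi^j$ are independent, and their means have absolute value at most $r_i$. Equations (3) and (5) bound the conditional mean of $s_j(\xi^j)$ by $eN_0$ in absolute value. Therefore $\mathbb E|\mathbb E[Z\mid\Pi]|\le3mN_0$.

For the other bound, apply the triangle inequality in $L^2$ to (4), with $z=U^j$. Independence and (5) give $\mathbb E[(\partial_is_j(U^j))^2\mid\Pi]\le e^2N_1^2$. Theorem 5.3 now yields
$$\mathbb E|\mathbb E[Z\mid\Pi]|\le\sqrt{4nm\cdot(en/\gamma)\cdot e^2N_1^2}\le9n\sqrt{m/\gamma}\,N_1.\qquad\square$$

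**Theorem 5.6.** *For all $n,m\ge1$, $0<\epsilon\le1$, $\gamma\in(0,1)$ and $f:\{\pm1\}^n\to[0,1]$,*
$$\mathrm{err}_\epsilon(f,m)\ge(1-\gamma)\Lambda_{3\epsilon}(f,\lambda)-\frac2{\sqrt m},\qquad\lambda=\frac1{6000}\max\Big\{\frac1m,\frac{\epsilon\sqrt\gamma}{n\sqrt m}\Big\}.$$
*Consequently, Algorithm 1 with budget $3\epsilon$ has error $O(n/\epsilon)\,(\mathrm{err}_\epsilon(f,m)+1/\sqrt m)$.*

*Proof.* The map $g\mapsto\Lambda_{3\epsilon}(g,\lambda)$ is a seminorm. By the Hahn–Banach theorem, some $\Delta$ satisfies $|\langle\Delta,g\rangle|\le\Lambda_{3\epsilon}(g,\lambda)$ for all $g$, with equality at $f$. The seminorm is at most both $\|g\|_\infty$ and $\lambda\|g\|_{3\epsilon}$. Hence
$$\|\Delta\|_1\le1,\qquad\hat\Delta(\emptyset)=0,\qquad|\hat\Delta(S)|\le\lambda w_{3\epsilon}(|S|)\quad(S\neq\emptyset).$$

For $h\in H$ we have $\sum_{|S|=k}h_S\le(\epsilon/2)^k/k!$. Using $k^k\le e^kk!$, we get
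$$N_0\le\lambda\sum_{k\ge1}(e/3)^k\le10\lambda,\qquad N_1\le10\lambda+\frac{2\lambda}\epsilon\sum_{k\ge1}k(e/3)^k\le\frac{220\lambda}\epsilon.$$
The hypothesis of Proposition 5.5 holds whichever term attains the maximum defining $\lambda$. This proves the inequality.

For the consequence, take $\gamma=1/2$. Then use Theorem 4.1 and the fact that $\Lambda_{3\epsilon}(f,L\lambda)\le L\Lambda_{3\epsilon}(f,\lambda)$ for $L\ge1$. □

**Corollary 5.7.** *Let $d\ge0$ and $\gamma\in(0,1)$.*

1. *If $w_{3\epsilon}(d+1)\ge6000m$, then $\mathrm{err}_\epsilon(f,m)\ge E_d(f)-2/\sqrt m$.*
2. *If $w_{3\epsilon}(d+1)\ge6000n\sqrt{m/\gamma}/\epsilon$, then $\mathrm{err}_\epsilon(f,m)\ge(1-\gamma)E_d(f)-2/\sqrt m$.*

*Proof.* The weights increase with the degree. Deleting the terms of $p$ of degree above $d$ shows that
$$E_d(f)\le\|f-p\|_\infty+\|p\|_{3\epsilon}/w_{3\epsilon}(d+1).$$
Either hypothesis therefore gives $E_d(f)\le\Lambda_{3\epsilon}(f,\lambda)$. In the first case, let $\gamma\to0$. □

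## 6 Evaluation on Incidence Counts

For symmetric queries, the gaps between our two bounds do not affect even the leading constant of the critical degree. Put $d^*=\ln m/(2\ln\ln m)$.

**Theorem 6.1.** *Fix $\epsilon\in(0,1]$ and $\kappa\in(0,1)$, and let $m\to\infty$ with $n=m^{o(1)}$. Uniformly over symmetric $f:\{\pm1\}^n\to[0,1]$,*
$$E_{\lfloor(1+\kappa)d^*\rfloor}(f)-o(1)\le\mathrm{err}_\epsilon(f,m)\le E_{\lfloor(1-\kappa)d^*\rfloor}(f)+o(1).$$

*Proof.* For $d=\lfloor(1-\kappa)d^*\rfloor$, we have $(8d/\epsilon)^d=m^{(1-\kappa)/2+o(1)}$. Apply Corollary 4.2. For $d=\lfloor(1+\kappa)d^*\rfloor$, we have $w_{3\epsilon}(d+1)=m^{(1+\kappa)/2+o(1)}$. Apply Corollary 5.7(2) with $\gamma=1/\ln m$. □

Let $m^*(t,n,\alpha,\epsilon)$ be the least $m_0$ such that $\mathrm{err}_\epsilon(f_t,m)\le\alpha$ for all $m\ge m_0$.

**Theorem 6.2.** *Let $n$ exceed an absolute constant, and let $0\le t\le n$, $2^{1-n}\le\alpha\le1/6$ and $0<\epsilon\le1$. Then, with absolute implied constants,*
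$$\ln m^*(t,n,\alpha,\epsilon)=\Theta\Big(\sqrt{n\,(\min(t,n-t)+\ln(1/\alpha))}\cdot\ln\frac n\epsilon\Big).$$

*Proof.* By (2), both $\deg_{\alpha/2}(f_t)$ and $\deg_{2\alpha}(f_t)$ have the order of the displayed square root. That root is at least $\max\{\sqrt n,\ln(1/\alpha)\}$.

With $d=\deg_{\alpha/2}(f_t)\le n$, Corollary 4.2 gives error $\alpha$ whenever $m\ge100(8d/\epsilon)^{2d}/\alpha^2$. This proves the upper bound.

For the lower bound, take $d=\deg_{2\alpha}(f_t)-1$ and $m=\lfloor w_{3\epsilon}(d+1)/6000\rfloor$. For large $n$, we have $\ln m=\Omega(d\ln(n/\epsilon))$ and hence $m\ge4/\alpha^2$. Corollary 5.7(1) gives $\mathrm{err}_\epsilon(f_t,m)>2\alpha-2/\sqrt m\ge\alpha$. □

**Unions and intersections.** Fix $\epsilon$, let $m\to\infty$, and take $t\in\{0,n\}$. If $n\le c(d^*)^2$ for a small constant $c$, then (2) gives $\deg_{1/12}(f_t)\le d^*/2$. By Corollary 4.2, the error is at most $1/12+o(1)$.

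If $n\ge C(d^*)^2$ for a large constant $C$, then $\deg_{1/3}(f_t)>3d^*$. By Corollary 5.7(1), the error is at least $1/3-o(1)$. This proves the threshold announced in Section 1.1.

**Theorem 6.3 (The whole incidence vector).** *Let $n\ge2$ and $0<\epsilon\le1$. Flipping every bit with budget $\epsilon/n$ allows all the $\Phi_t$ to be estimated simultaneously within $3\sqrt m(2n/\epsilon)^n$, with probability at least $3/4$. For $t=\lfloor n/2\rfloor$, every $\epsilon$-private protocol has additive error at least*
$$\frac1{4\sqrt n}\min\Big\{m,\ \frac{\sqrt m}{105n}\Big(\frac{2n}\epsilon\Big)^{n-1}\Big\}-2\sqrt m.$$

*Proof.* The upper bound uses the unbiased estimator discussed in [1]. Put $\eta=\tanh(\epsilon/(2n))$. For a flipped column $y$, the numbers $\prod_i\frac{1+z_iy_i/\eta}{2}$ estimate the indicators of the patterns $z$ without bias. Their absolute values sum to $\eta^{-n}\le1.1(2n/\epsilon)^n$.

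Group the patterns by their number of ones and sum over the columns. The resulting vector has expected squared Euclidean error at most $m\eta^{-2n}$, and Markov's inequality gives the claim.

For the lower bound, take
$$\Delta(y)=\lambda2^{-n}\prod_iy_i,\qquad \lambda=\min\Big\{1,\frac{(2n/\epsilon)^{n-1}}{105n\sqrt m}\Big\}.$$
The arithmetic–geometric mean inequality gives
$$N_1(\Delta)\le\lambda\Big(\frac{\epsilon}{2(n-1)}\Big)^{n-1}\le e\lambda\Big(\frac{\epsilon}{2n}\Big)^{n-1}.$$
Also $|\langle\Delta,f_t\rangle|=\lambda2^{-n}\binom nt\ge\lambda/(2\sqrt n)$. Apply Proposition 5.5 with $\gamma=1/2$. □

## 7 Conclusion

When a person's record is split among $n$ parties that communicate publicly, the cost of counting under information-theoretic privacy is governed by polynomial approximation. For a single incidence count, interaction cannot change the order of the exponent in the sample complexity, and bit flipping by a few randomly chosen parties attains it.

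For general queries, a factor $3$ in the privacy budget and a factor $O(n/\epsilon)$ in the error separate our bounds, in addition to the sampling term. We do not know whether the factor $3$ can be removed. The general characterization is proved only for pure privacy.

## A Approximate Differential Privacy

**Theorem A.1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1$ and $d\ge4$, and suppose that*
$$m\big[(C\epsilon/\sqrt d)^d+C(\delta/\epsilon)(5\sqrt n)^d\big]\le1/3.$$
*Then every $(\epsilon,\delta)$-private protocol for a counting query $f$ has error at least $E_d(f)-2/\sqrt m$. In particular, Theorem 6.2 remains true for $(\epsilon,m^{-4})$-private protocols.*

*Proof.* By the Hahn–Banach theorem, there is a $\Delta$ with $\|\Delta\|_1\le1$ and $\langle\Delta,f\rangle=E_d(f)$ that annihilates all polynomials of degree at most $d$. Write $2\Delta=\pi_1-\pi_0$ for two probability distributions. We change the law of one column at a time and use Lemma 5.4.

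Fix all other columns, and let $P_y$ be the law of the transcript when the remaining column is $y$. It suffices to bound $\sum_\tau|\sum_y\Delta(y)P_y(\tau)|$ by the expression in brackets.

Let $P$ be the uniform average of the $P_y$. By (1),
$$P_y(\tau)=P(\tau)L_y(\tau),\qquad L_y=\prod_i(1+\theta_iy_i),\qquad\theta=\theta(\tau)\in[-1,1]^n.$$
The privacy inequality holds in both directions between $P$ and $P_y$. Applying it to $\{L_y>e^{2\epsilon}\}$ and $\{L_y<e^{-2\epsilon}\}$ shows that their union $B_y$ has $P(B_y)\le3\delta/\epsilon$.

Call $\tau$ *regular* if it lies in $B_y$ for at most a fraction $1/20$ of all $y$. By Markov's inequality, irregular transcripts have $P$-probability at most $60\delta/\epsilon$.

For regular $\tau$, no $\theta_i$ equals $\pm1$, so we may put $\varphi_i=\operatorname{artanh}\theta_i$. Since $\ln(L_y/L_{-y})=2\varphi^Ty$, we have $|\varphi^Ty|\le2\epsilon$ whenever $\tau\notin B_y\cup B_{-y}$. This covers at least nine tenths of all $y$. The Paley–Zygmund inequality gives $|\varphi^Ty|\ge\|\varphi\|_2/2$ for at least a fraction $3/16$ of them. Hence $\|\theta\|_2\le\|\varphi\|_2\le4\epsilon$.

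Let $J_y(\tau)$ be the part of $L_y(\tau)$ of degree at most $d$ in $y$ if $\tau$ is regular, and zero otherwise. Then $|J_y|\le(1+4\sqrt n)^d\le(5\sqrt n)^d$. Since $\Delta$ annihilates $y\mapsto J_y(\tau)$, it remains to bound $\max_y\mathbb E_P|L_y-J_y|$.

Suppose that $\tau$ is regular and lies outside $B_y\cup B_{-y}$. The inequality $|\varphi_i-\theta_i|\le\varphi_i^2$ gives $|\theta^Ty|\le18\epsilon$. For complex $z$ with $|z|=\sqrt d/\epsilon\ge2$,
$$\Big|\prod_i(1+z\theta_iy_i)\Big|\le\exp\big(18\epsilon|z|+8\epsilon^2|z|^2\big)\le e^{26d}.$$
Cauchy's estimates give $|L_y-J_y|\le(e^{26}\epsilon/\sqrt d)^d$. The remaining transcripts have probability $O(\delta/\epsilon)$ under $P$, and hence also under $P_y$. They contribute $O(\delta/\epsilon)(5\sqrt n)^d$, which proves the first assertion.

For the second, take $d=\deg_{2\alpha}(f_t)-1$ and $m=\lfloor(\sqrt d/(C\epsilon))^d/6\rfloor$. Since $d=\Omega(\max\{\sqrt n,\ln(1/\alpha)\})$, for large $n$ we have
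$$m^3\ge6C(5\sqrt n)^d/\epsilon,\qquad m\ge4/\alpha^2,\qquad\ln m=\Omega(d\ln(n/\epsilon)).$$
The first assertion, with $\delta=m^{-4}$, shows that the optimal error exceeds $\alpha$. The upper bound of Theorem 6.2 still applies, since Algorithm 1 is $\epsilon$-private. □
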